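\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Correlated Random Coefficients\\ with Fewer Periods than Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear panels in which every coefficient is individual specific, the regressors depend on the coefficients, and there are more coefficients than periods. With continuous regressors, two periods identify the joint distribution of coefficients and regressors if the regressors are i.i.d.\ given the coefficients. Three periods suffice if the regressors are conditionally Markov, or consist of their own fixed effect plus conditionally independent shocks. These panel lengths do not depend on the number of coefficients. The coefficient distribution, the selection rule, and the error distributions are nonparametric, and no instrument or completeness condition is used. Without a restriction on serial dependence even the mean coefficient is unidentified, and for Markov regressors we obtain the exact number of periods required. With three conditionally independent periods, bounded supports, smooth selection, and symmetric ordinary smooth errors of unknown distribution, every coefficient moment can be estimated at the root-$N$ rate, with asymptotically normal inference.
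\end{abstract}

\noindent\textbf{Keywords:} correlated random coefficients; panel data; stayers; nonparametric identification; orthogonal moments.\\
\textbf{JEL codes:} C13, C14, C23.

\section{Introduction}

A leading reason to collect panel data is that agents choose their regressors knowing things about themselves that the econometrician does not know. When that knowledge includes the slopes, the coefficients are correlated with the regressors. The standard remedy fits a separate regression to each unit, so the number of periods $T$ must be at least the number of coefficients $q$. A two-period panel can then accommodate a random intercept and only one random slope.

Botosaru and Powell (2026b) show how to proceed when $T<q$. A unit reveals its coefficients only along the row space of its regressor matrix, but row spaces differ across units and can be pooled. Pooling requires the coefficient moments to be the same at every regressor history, which excludes selection on those moments. Their two relaxations require either a finite-dimensional specification of the selection or an observed control variable. This leaves open whether a panel with $T<q$ can itself correct for selection of unknown form.

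We show that it can. It is enough to restrict the serial dependence of the regressors given the coefficients, leaving their dependence on the coefficients free. Two periods identify the entire coefficient distribution, for every $q$, when the regressors are conditionally i.i.d. Three periods do so when they follow a possibly nonstationary Markov process, or when they are the sum of an additional fixed effect and conditionally independent shocks.

The argument has two steps. Call a history tied if the regressor vector takes the same value in two periods. The row spaces of histories arbitrarily close to a tied history cover $\R^q$, and across such histories the coefficient distribution is nearly constant by continuity. Local pooling therefore identifies the joint density of coefficients and regressors at tied histories. These histories have probability zero and describe a selected group, but the serial restriction undoes the selection. In the i.i.d.\ case a type's density at a tie is its population density times the square of its choice density. Taking a square root and integrating removes the choice density.

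Some serial restriction is necessary. If $T<q$, no mean coefficient is identified under exchangeability alone. For Markov regressors of order $m\ge1$, identification holds if and only if $T\ge\min\{m+2,q\}$.

Identification from a null set suggests slow estimation. Our last main result is that, with three conditionally independent periods and regularity conditions, the parametric rate is attainable. We build moment functions from units whose regressors in two periods are within a small \emph{fixed} distance, and remove the resulting bias exactly by a convergent series. These functions are insensitive to first order to the selection rule, and can be corrected for the unknown error distributions. They yield root-$N$ inference for coefficient moments whether the coefficient distribution is continuous, discrete, or singular.

\subsection{Related literature}

With unrestricted dependence between coefficients and regressors, Chamberlain (1992) and Arellano and Bonhomme (2012) treat $T>q$. Graham and Powell (2012) and Chen, Jin, and Ren (2026) treat $T=q$, and Botosaru and Powell (2026a) identify the coefficient distribution in both cases. All of these results need at least as many equations as correlated coefficients. Shorter panels can be used when the history affects the heterogeneity only through a sufficient statistic or index, as in Altonji and Matzkin (2005), Bester and Hansen (2009), and Li (2026). We impose no such reduction.

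Our first step belongs to the literature on stayers. Hoderlein and White (2012) and Chernozhukov et al.\ (2015) identify average and quantile effects for stayers. Cooprider, Hoderlein, and Meister (2020) study the distribution of marginal effects among them, and theirs is the closest antecedent of Theorem~\ref{thm:ties}. Recovering error distributions from stayers by the lemma of Kotlarski (1967) is due to Evdokimov (2010); see also Evdokimov and White (2012). The new step is the passage from stayers to the population. Verdier (2020) goes in the opposite direction, from movers to stayers, using a linear extrapolation with a binary treatment.

Conditional independence and Markov restrictions are also used by Hu and Schennach (2008), Hu and Shum (2012), and Arellano and Bonhomme (2016). Those papers cover nonlinear models and assume that certain conditional expectation operators are injective. We use linearity of the outcome equation and need no such assumption.

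Our first-step estimator is a characteristic-function minimum-distance estimator in the tradition of Beran and Millar (1994). The second step uses sample splitting (Schick, 1986) and orthogonal moments (Chernozhukov et al., 2022). Seeking moment conditions that hold at every value of the heterogeneity is the idea of functional differencing (Bonhomme, 2012). Our construction of them resembles the local inversion of weighted Radon transforms by perturbation in Markoe and Quinto (1985).

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} treats identification, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:fail} gives the converse, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Model and observable implications}\label{sec:model}

Let $q=k+1\ge2$ and $w(z)=(1,z')'$ for $z\in\R^k$. For each unit we observe regressors $X=(X_1,\dots,X_T)$ and outcomes
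\begin{equation}\label{eq:model}
Y_t=w(X_t)'D+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
The coefficient vector $D\in\R^q$ has an arbitrary distribution $F$. Write $W(x)$ for the $T\times q$ matrix with rows $w(x_t)'$, and fix a nonempty open set $\cO\subseteq\R^k$, which may be bounded.

\begin{assumption}[Continuous regressors]\label{a:x}
Given $D=d$, the history $X$ takes values in $\cO^T$ and has a density $p(x\mid d)$ that is positive and continuous in $x\in\cO^T$. For every compact $S\subset\cO^T$, $\int\sup_{x\in S}p(x\mid d)\,F(\mathrm dd)<\infty$.
\end{assumption}

\begin{assumption}[Errors]\label{a:e}
Given $(D,X)$, the errors are mutually independent and $\varepsilon_t$ has characteristic function $g_t(\cdot\mid X_t)$. Each $g_t(a\mid z)$ is nowhere zero and continuous in $z$. For every $z$, the distribution with characteristic function $g_1(\cdot\mid z)$ has mean zero.
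\end{assumption}

The dependence of $p$ on $d$ need only be measurable. Assumption~\ref{a:e} permits heteroskedasticity and time effects of unknown form. It also covers $\varepsilon=0$, which gives the system $Y=WD$ of Botosaru and Powell (2026b).

Define the finite measure $\nu_x(\mathrm dd)=p(x\mid d)F(\mathrm dd)$. Its mass is the regressor density $f_X(x)$, and after normalization it is the distribution of $D$ given $X=x$. A hat on a measure denotes its Fourier transform, so $\wh\nu_x(\xi)=\int e^{i\xi'd}\nu_x(\mathrm dd)$. Then
\begin{equation}\label{eq:Phi}
\Phi(x,\lambda):=f_X(x)\,\E[e^{i\lambda'Y}\mid X=x]
=\wh\nu_x\big(W(x)'\lambda\big)\prod_{t=1}^Tg_t(\lambda_t\mid x_t).
\end{equation}
By dominated convergence, $x\mapsto\nu_x$ is continuous in total variation. The right side of \eqref{eq:Phi} is therefore continuous in $x$, and the data determine it at every $(x,\lambda)$.

\begin{example}[Input choice]\label{ex:firm}
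Let \eqref{eq:model} be a log production function with four inputs and firm-specific elasticities, so $q=5$. Firms choose $X_t=b(D)+s(D)U_t$, where the $U_t$ are standard normal price shocks, independent of each other and of $D$. The functions $b$ and $s$ are unknown, and the scalar $s$ is bounded away from zero. Moment homogeneity generally fails, and firm-by-firm regression needs five periods. Adjustment costs would lead instead to a rule $X_t=b_t(X_{t-1},D,U_t)$, which is Markov given $D$.
\end{example}

\section{Identification}\label{sec:id}

An object is identified in a model if it is the same in any two structures of that model that generate the same distribution of $(X,Y)$.

\subsection{Pooling row spaces near a tied history}

Suppose $x_r=x_s=z$ for some $r\ne s$. Given $\xi=(\xi_0,\xi_1')'\in\R^q$, form $x^h$ by replacing $x_s$ with $z+h(\xi_1-\xi_0z)$. Then
\begin{equation}\label{eq:span}
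\xi=(\xi_0-h^{-1})\,w(x_r^h)+h^{-1}w(x_s^h).
\end{equation}
Thus every $\xi$ lies in the row space of a history as close to $x$ as desired.

\begin{theorem}[Tied histories]\label{thm:ties}
Let $T\ge2$. Under Assumptions~\ref{a:x} and \ref{a:e}, the functions $g_1,\dots,g_T$ are identified, and $\nu_x$ is identified at every tied history $x\in\cO^T$.
\end{theorem}

\subsection{From stayers to the population}

\begin{theorem}[Identification for any number of coefficients]\label{thm:id}
Maintain Assumptions~\ref{a:x} and \ref{a:e}. For every $q$, the joint distribution of $(D,X,\varepsilon)$ is identified in each of the following models.
\begin{enumerate}[label=(\alph*)]
\item $T=2$, and $X_1,X_2$ are i.i.d.\ given $D$.
\item $T\ge3$, and for some specified $r\ne s$, $X_r$ and $X_s$ are independent given $D$ and the regressors of the other periods.
\item $T=3$, $\cO=\R^k$, and $X_t=A+U_t$, where $A,U_1,U_2,U_3$ are independent given $D$. The distribution of $A$ given $D$ is unrestricted. Given $D=d$, each $U_t$ has a bounded, continuous, positive density and a moment generating function that is finite near zero.
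\end{enumerate}
\end{theorem}

Cases (a) and (b) have closed forms. Let $f$ be the density of $F$ with respect to an equivalent measure, such as the identified measure $\nu_x$ at one tied history. Put $f(d,x)=f(d)p(x\mid d)$, which Theorem~\ref{thm:ties} identifies at ties. In case (a),
\begin{equation}\label{eq:root}
f(d)=\left(\int_\cO\sqrt{f(d,z,z)}\,\mathrm dz\right)^2 .
\end{equation}
Case (b) includes three periods of a conditionally Markov process, with arbitrary initial conditions and time-varying transitions. There,
\begin{equation}\label{eq:cross}
f(d,x_1,x_2,x_3)=\frac{f(d,x_1,x_2,x_2)\,f(d,x_2,x_2,x_3)}{f(d,x_2,x_2,x_2)}.
\end{equation}
Case (c) shows that the coefficients need not account for all persistent heterogeneity in the regressors.

\medskip\noindent\textit{Example~\ref{ex:firm} (continued).}
Among firms with $X_2-X_1=0$, the distribution of $D$ is proportional to $s(d)^{-4}F(\mathrm dd)$. A type whose inputs are twice as volatile as another's is underrepresented by a factor of sixteen. Formula \eqref{eq:root} corrects this using two periods, without knowledge of $b$ or $s$ and without using normality.

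\section{Estimation and inference}\label{sec:est}

We now take $T=3$ and allow a vector $C\in\R^l$ of observed controls, where $l=0$ is permitted. Write $V=(D,C)$, $O=(C,X,Y)$, $\cX=[-1,1]^k$, and $\br u=(1+|u|^2)^{1/2}$.

\begin{assumption}[Regularity]\label{a:reg}
The following hold for a known compact box $\cV$ with nonempty interior, a known constant $L\ge1$, and known integers $\beta,\sigma\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $V$ has an arbitrary distribution $F$ on $\cV$.
\item Given $V=v$, the vectors $X_1,X_2,X_3$ are independent, with densities $p_t(\cdot\mid v)\ge1/L$ on $\cX$. The partial derivatives of $p_t$ on $\cX\times\cV$ of order at most $\sigma$ are bounded by $L$ and are $L$-Lipschitz.
\item The errors are independent of each other and of $(V,X)$, and are symmetric about zero. They satisfy $\E\varepsilon_t^2\le L$, and their characteristic functions satisfy $g_t(a)\ge L^{-1}\br a^{-\beta}$.
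\end{enumerate}
\end{assumption}

Let $\cE$ be the set of $\eta=(F,p_1,p_2,p_3,g_1,g_2,g_3)$ satisfying Assumption~\ref{a:reg}, and let $P_\eta$ be the implied distribution of $O$. Every component of $\eta$ is unknown. Part (iii) covers zero errors and Laplace errors, but not Gaussian errors.

\begin{remark}[Markov regressors]
In a five-period panel that is Markov given $D$, periods $1$, $3$, and $5$ are independent given $D$ and $C=(X_2,X_4)$. This section therefore applies to such panels when the initial and transition densities are smooth and positive.
\end{remark}

\subsection{Orthogonal moment functions}

For a function $\phi(v,x)$, let $E_t\phi$ be its integral over the two regressors other than $x_t$, against their densities given $v$. Thus $E_t\phi$ is the conditional expectation given $(V,X_t)$, defined at every $v\in\cV$. Put $|\phi|_*=\max_t\|E_t\phi\|_{C^\sigma}$. For a function of the data of the form $\psi(o)=\int e^{i\omega'o}\mu_\psi(\mathrm d\omega)$, put
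\[
\|\psi\|_M=\int\br\omega^M|\mu_\psi|(\mathrm d\omega).
\]
Let $O^\circ=(C,X,W(X)D)$ be the error-free observation, and write $\psi^\circ$ for $\psi(O^\circ)$ regarded as a function of $(V,X)$.

\begin{proposition}[Exact orthogonal moments]\label{prop:orth}
Let $M\ge0$ be an integer and $\sigma\ge3M+8k+2l+8$. For every $\eta\in\cE$ there is a linear map $\phi\mapsto\psi_\phi$, defined for bounded $\phi$ with $|\phi|_*<\infty$ and depending only on $(p_1,p_2,p_3)$, such that
\begin{equation}\label{eq:orth}
E_t\psi_\phi^\circ=E_t\phi\ \text{ on }\cX\times\cV\quad(t=1,2,3),
\qquad \|\psi_\phi\|_M\le K|\phi|_* .
\end{equation}
The constant $K$ does not depend on $\eta$ or $\phi$.
\end{proposition}

For example, with $\phi=D_j$ the function $\psi_\phi(O^\circ)$ is unbiased for a unit's own coefficient, although the unit supplies three equations in $q$ unknowns. It remains unbiased if any one of the three selection densities is misspecified. Misspecifying all three produces only a second-order bias.

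\subsection{The estimator}

Define $\|P-\wt P\|=\sup_\omega\br\omega^{-2}|\wh P(\omega)-\wh{\wt P}(\omega)|$. The target is $\theta(\eta)=\E_\eta[\phi(V)]$ for a real $\phi\in C^\sigma(\cV)$. This includes the mean coefficients and the mixed moments of every order.

\begin{theorem}[Stability and linearization]\label{thm:lin}
There is a number $\sigma_0$, depending only on $(k,l,\beta)$, such that the following hold when $\sigma\ge\sigma_0$. Fix $\eta\in\cE$, let $\wt\eta$ range over $\cE$, and put $\Delta=\|P_\eta-P_{\wt\eta}\|$.
\begin{enumerate}[label=(\roman*)]
\item As $\Delta\to0$, $\ \sup_{\|\phi\|_{C^\sigma}\le1}|\E_\eta\phi(V,X)-\E_{\wt\eta}\phi(V,X)|=O(\Delta)$.
\item For each target there are real functions $\Psi_{\wt\eta}$, not depending on $\eta$ and bounded and Lipschitz uniformly in $\wt\eta$, such that $\E_{\wt\eta}[\Psi_{\wt\eta}(O)\mid V]=\phi(V)-\theta(\wt\eta)$ and
\[
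\theta(\eta)=\theta(\wt\eta)+\E_\eta[\Psi_{\wt\eta}(O)]+o(\Delta).
\]
\end{enumerate}
\end{theorem}

The function $\Psi_{\wt\eta}$ is given in \eqref{eq:Psi}. For an i.i.d.\ sample of size $N=2n$, let $P_n$ be the empirical distribution of the first half. Let $\wh\eta$ be a measurable minimizer of $\|P_n-P_{\wt\eta}\|$ over $\wt\eta\in\cE$, and define
\[
\wh\theta=\theta(\wh\eta)+\frac1n\sum_{i=n+1}^N\Psi_{\wh\eta}(O_i).
\]
Let $\wh s^{\,2}$ be the sample variance of the summands.

\begin{theorem}[Root-$N$ estimation and asymptotic normality]\label{thm:clt}
Under Assumption~\ref{a:reg} with $\sigma\ge\sigma_0$, both $\theta(\wh\eta)$ and $\wh\theta$ equal $\theta(\eta)+O_p(N^{-1/2})$. If $\Var_\eta(\phi(V))>0$, then
\[
\sqrt n\,\big(\wh\theta-\theta(\eta)\big)/\wh s\ \overset d\longrightarrow\ N(0,1).
\]
\end{theorem}

No smoothness is required of $F$. In particular, some coefficients may be constant across units without the researcher knowing which.

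\section{Failure of the serial restriction: nonidentification}\label{sec:fail}

\begin{theorem}[Nonidentification]\label{thm:non}
Let $1\le T<q$ and fix any coordinate $j$. There are two structures satisfying Assumptions~\ref{a:x} and \ref{a:e}, with $\varepsilon=0$, that generate the same distribution of $(X,Y)$ and different values of $\E[D_j]$. In both, the regressors are i.i.d.\ given $D$ and one further latent variable with finitely many values. In particular, they are exchangeable given $D$.
\end{theorem}

\begin{corollary}[Exact panel length]\label{cor:length}
Maintain Assumptions~\ref{a:x} and \ref{a:e}. Suppose that, given $D$, the regressors are Markov of order $m\ge1$, with unrestricted initial conditions and transitions. Then $F$ is identified if and only if
\[
T\ge\min\{m+2,\,q\}.
\]
For smaller $T$, no coordinate of $\E[D]$ is identified.
\end{corollary}

The classical condition $T\ge q$ is thus the case of regressors with long memory. With short memory, the required panel length is set by the memory alone.

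\section{Discussion}\label{sec:disc}

The identifying formulas lend themselves to sensitivity analysis. If the Markov property fails, the left side of \eqref{eq:cross} divided by the right side is a conditional odds ratio between the first and third periods. If that ratio lies in $[1/\Lambda,\Lambda]$, every probability computed from the right side is correct up to a factor $\Lambda$.

Our assumptions and those of Botosaru and Powell (2026b) are not nested. They allow discrete regressors and, by including errors among the coefficients, serially dependent errors. We allow selection on the coefficients, but need each nonconstant regressor to vary continuously and without functional dependence on the others.

The estimation theory is narrower than the identification theory. We do not determine whether the root-$N$ rate is attainable in cases (a) and (c) of Theorem~\ref{thm:id}, or with only three Markov periods. The value of $\sigma_0$ supplied by the proof is large, and we have not tried to reduce it. The asymptotics are pointwise in $\eta$, and we do not address efficiency or computation.

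\section{Conclusion}

Correlated random coefficient models do not need as many periods as coefficients. Histories near a tie reveal the whole coefficient distribution of a selected group, and one restriction on the dynamics of the regressors reveals how that group was selected. Two or three periods then identify the population distribution in any dimension. With three conditionally independent periods and enough smoothness, its moments are estimable at the parametric rate.

\appendix
\section{Proofs}

A tilde marks the objects of a second structure.

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Take two structures with the same $\Phi$. Fix $z\in\cO$ and $t\ge2$. Put $x=(z,\dots,z)$ and $\rho_s=g_s(\cdot\mid z)/\wt g_s(\cdot\mid z)$. With $\lambda_1=a+u$, $\lambda_t=-a$, and all other entries zero,
\[
\Phi(x,\lambda)=\wh\nu_x(uw(z))\,g_1(a+u\mid z)\,g_t(-a\mid z).
\]
For all sufficiently small $|u|$ the first factor is nonzero in both structures. Hence $\rho_1(a+u)\rho_t(-a)$ does not depend on $a\in\R$, and so equals $\rho_1(u)$. Taking $u=0$ gives $\rho_t(-a)=1/\rho_1(a)$. Therefore $\rho_1(a+u)=\rho_1(a)\rho_1(u)$, and $\rho_1(a)=\rho_1(a/n)^n$ for large $n$. The zero means give $\rho_1(u)=1+o(u)$, so $\rho_1\equiv1$ and $\rho_t\equiv1$.

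Dividing \eqref{eq:Phi} by the identified error factors identifies $\wh\nu_x$ on the row space of $W(x)$, for every $x$. If $x$ is tied and $\xi\in\R^q$, then $x^h\in\cO^T$ for small $h$, and \eqref{eq:span} shows that $\wh\nu_{x^h}(\xi)$ is identified. It converges to $\wh\nu_x(\xi)$ as $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By Theorem~\ref{thm:ties}, observationally equivalent structures have the same error distributions and satisfy $p(x\mid\cdot)F=\wt p(x\mid\cdot)\wt F$ at every tied $x$. By positivity, $\wt F=\ell F$ for a positive function $\ell$. Using a countable dense set of tied histories and continuity in $x$, we find that for $F$-almost every $d$,
\begin{equation}\label{eq:prop}
p(x\mid d)=\ell(d)\,\wt p(x\mid d)\quad\text{at every tied }x.
\end{equation}
Fix such a $d$ and suppress it. We must show that $\ell=1$ and $p=\wt p$.

(a) Let $\pi$ and $\wt\pi$ be the one-period densities. Then \eqref{eq:prop} reads $\pi(z)^2=\ell\,\wt\pi(z)^2$. Taking square roots and integrating gives $\ell=1$, and then $\pi=\wt\pi$.

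(b) Choose $t\notin\{r,s\}$. Form $x^r$, $x^s$, and $x^{rs}$ from $x$ by replacing $x_r$, $x_s$, or both, with $x_t$. Conditional independence implies that cross-product ratios in $(x_r,x_s)$ equal one almost everywhere, hence everywhere by continuity. Thus $p(x)=p(x^r)p(x^s)/p(x^{rs})$, and likewise for $\wt p$. The three modified histories are tied, so $p=\ell\wt p$ on all of $\cO^T$. Integration gives $\ell=1$.

(c) Let $\pi$ be the distribution of $A$ and $p_t$ the density of $U_t$. For $\{r,s,t\}=\{1,2,3\}$, restrict $p$ to $x_r=x_s=z$ and take its Fourier transform in $(z,x_t)$. By \eqref{eq:prop},
\begin{equation}\label{eq:kot}
\wh\pi(u+v)\,\wh{p_rp_s}(u)\,\wh p_t(v)
=\ell\;\wh{\wt\pi}(u+v)\,\wh{\wt p_r\wt p_s}(u)\,\wh{\wt p}_t(v).
\end{equation}
No factor vanishes near the origin. There, put $\rho=\wh\pi/\wh{\wt\pi}$. Comparing \eqref{eq:kot} with its values at $u=0$ and at $v=0$ gives $\rho(u+v)=\rho(u)\rho(v)$ and $\wh{\wt p}_t=\rho\,\wh p_t$. Since $\rho$ is continuous and $\rho(-u)=\overline{\rho(u)}$, we have $\rho(u)=e^{ic'u}$ near zero, with $c\in\R^k$ independent of $t$. By analyticity, $\wt p_t=p_t(\cdot-c)$ for each $t$. Evaluating \eqref{eq:kot} at the origin now gives $\ell=1$. At $u=0$ it gives $\wh\pi(v)=e^{ic'v}\wh{\wt\pi}(v)$ on the dense set where $\wh p_t\ne0$, hence everywhere. The shifts of $A$ and $U_t$ cancel, so $p=\wt p$.
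\end{proof}

In the next three proofs, $K$ and the constants in $\lesssim$ depend only on $M$, the dimensions, and the constants of Assumption~\ref{a:reg}. Functions on boxes are extended by a fixed linear reflection operator followed by a cutoff, bounded in all the $C^j$ norms used. Integration by parts in $x$ then gives, for every integer $0\le M'\le M$,
\begin{equation}\label{eq:four}
\|a(x)e^{i(\lambda'y+\zeta'c)}\|_{M'}\lesssim\|a\|_{C^{M'+3k+1}(\cX^3)}\br{(\lambda,\zeta)}^{M'}.
\end{equation}
Fix smooth probability densities $\kappa$ on $\R^k$, supported in $\{|z|\le1/4\}$, and $\vartheta$ on $\R$, supported in $[1,2]$.

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Let $E_0$ integrate over all three regressors given $v$, and let $\Pi=E_1+E_2+E_3-2E_0$. On $\cV$ we have $E_t\Pi=E_t$, so it is enough to arrange $\Pi\psi_\phi^\circ=\Pi\phi$.

\emph{A function space.}
Put $j=M+3k+1$ and $m=M+k+j+l+3$. Write $\alpha=(\xi,\zeta)$ for the frequency conjugate to $v=(d,c)$. Let $\cB$ be the Banach space of functions $u(z,v)=\int e^{i\alpha'v}\check u(z,\alpha)\,\mathrm d\alpha$ on $\cX\times\R^{q+l}$ with finite norm
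\[
\|u\|_\cB=\int\br\alpha^m\|\check u(\cdot,\alpha)\|_{C^j(\cX)}\,\mathrm d\alpha .
\]
Products correspond to convolutions, so
\begin{equation}\label{eq:alg}
\|uu'\|_\cB\lesssim\|u\|_\cB\|u'\|_\cB,\qquad
\|a(z)e^{i\alpha'v}u\|_\cB\lesssim\|a\|_{C^j}\br\alpha^m\|u\|_\cB .
\end{equation}
Call $u$ \emph{localized} if it vanishes for $v$ outside a fixed box containing the supports of all extensions. Since $\sigma-1\ge m+j+q+l+1$, localized functions satisfy $\|u\|_\cB\lesssim\|u\|_{C^{\sigma-1}}$. They also satisfy
\begin{equation}\label{eq:loc}
\|\partial_\xi^{\,b}\check u(\cdot,\alpha)\|_{C^j}\lesssim\br\alpha^{-m}\|u\|_\cB,\qquad |b|\le j,
\end{equation}
because $\check u$ equals its convolution with the transform of a fixed smooth cutoff. Extend each $p_t$ to a localized function.

\emph{Moment functions from near ties.}
For each $t$, let $r<s$ be the other two periods. For $0\le h\le1/8$ and $\tau\in[1,2]$, define the affine map
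\[
Gz=z+\frac{h(\xi_1-\xi_0z)}{\tau\br\xi}.
\]
Its coefficients are within $h$ of those of the identity, uniformly in $(\xi,\tau)$, and it maps the support of $\kappa$ into $\{|z|\le1/2\}$. For $h>0$ put $x_s=Gx_r$, $\lambda_s=\tau\br\xi/h$, and $\lambda_r=\xi_0-\lambda_s$. Then
\begin{equation}\label{eq:inv}
\xi=\lambda_rw(x_r)+\lambda_sw(x_s),\qquad \tau=h\lambda_s/\br\xi .
\end{equation}
For fixed $x_r$ this is a smooth one-to-one change of variables, with
$\mathrm d\xi\,\mathrm d\tau=h\lambda_s^k\br\xi^{-1}\,\mathrm dx_s\,\mathrm d\lambda_r\,\mathrm d\lambda_s$. For localized $u\in\cB$, define
\[
S_tu(c,x,y)=\kappa(x_r)\int\check u(x_t,\xi,\zeta)\,\vartheta(\tau)\,\frac{h\lambda_s^k}{\br\xi}\,
e^{i(\lambda_ry_r+\lambda_sy_s+\zeta'c)}\,\mathrm d\lambda_r\,\mathrm d\lambda_s\,\mathrm d\zeta,
\]
with $(\xi,\tau)$ given by \eqref{eq:inv}. On the support of the integrand, $|\lambda|\lesssim\br\xi/h$. Each derivative in $x$ costs at most a factor $\br\lambda$. By \eqref{eq:loc}, the factor multiplying the exponential therefore has $C^j(\cX^3)$ norm at most $K_h\|u\|_\cB\br{(\lambda,\zeta)}^{k+j-m}$. By \eqref{eq:four} and the choice of $m$,
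\begin{equation}\label{eq:S}
\|S_tu\|_M\le K_h\|u\|_\cB .
\end{equation}

\emph{Their conditional expectations.}
At $y=W(x)d$ the exponential equals $e^{i\alpha'v}$. Write $H^h_{bt}u=E_b(S_tu)^\circ$ for $b=0,1,2,3$. The change of variables gives
\begin{align*}
H^h_{tt}u(z,v)&=\int\check u(z,\alpha)\,e^{i\alpha'v}\Lambda_t^h(v;\xi)\,\mathrm d\alpha,\\
H^h_{bt}u(z,v)&=\iint\check u(x_t,\alpha)\,e^{i\alpha'v}p_t(x_t\mid v)\,\Lambda_b^h(z,v;\xi)\,\mathrm dx_t\,\mathrm d\alpha\qquad(b=r,s),
\end{align*}
and $H^h_{0t}u=\int p_t\,H^h_{tt}u\,\mathrm dz$. Here
\begin{gather*}
\Lambda_r^h=\kappa(z)\int p_s(Gz\mid v)\,\vartheta(\tau)\,\mathrm d\tau,\qquad
\Lambda_t^h=\int p_r(z\mid v)\,\Lambda_r^h\,\mathrm dz,\\
\Lambda_s^h=\int\frac{\kappa(G^{-1}z)\,p_r(G^{-1}z\mid v)}{\det G}\,\vartheta(\tau)\,\mathrm d\tau,
\end{gather*}
and $\det G$ is the determinant of the linear part. For $b=s$, one first integrates against a test function of $x_s$ and then substitutes $x_r=G^{-1}x_s$.

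By \eqref{eq:alg}, these formulas define bounded operators on all of $\cB$, also at $h=0$. Each $\Lambda_b^h-\Lambda_b^0$ is localized and has $C^{\sigma-1}$ norm at most $Kh$, uniformly in $\xi$. Hence
\begin{equation}\label{eq:pert}
\|H^h_{bt}-H^0_{bt}\|_{\cB\to\cB}\le Kh .
\end{equation}
Define $\Pi^h:\cB^3\to\cB^3$ by $(\Pi^hu)_b=\sum_t(H^h_{bt}-\frac23H^h_{0t})u_t$, and write $\Sigma f=\sum_{b=1}^3f_b(x_b,v)$. For $h>0$ and localized $u_1,u_2,u_3$, we have $\Sigma\Pi^hu=\Pi(\sum_tS_tu_t)^\circ$.

\emph{The solution at exact ties.}
Put $\pi_t(v)=\int\kappa\,p_rp_s\,\mathrm dz$, which is at least $L^{-2}$ on $\cV$. Put $\bar u_t=\int u_tp_t\,\mathrm dz$. Then
\[
H^0_{tt}u_t=\pi_tu_t,\quad H^0_{rt}u_t=\kappa p_s\bar u_t,\quad
H^0_{st}u_t=\kappa p_r\bar u_t,\quad H^0_{0t}u_t=\pi_t\bar u_t .
\]
Let $\pi_t^{-1}$ denote a localized extension of the reciprocal of $\pi_t$ from $\cV$. Put $\varrho_1=\kappa p_2\pi_3^{-1}$, $\varrho_2=\kappa p_1\pi_3^{-1}$, and $\varrho_3=0$. For $f\in\cB^3$, put $f_0=\sum_t\bar f_t$ and define $u=Uf$ by
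\[
u_t=\pi_t^{-1}\big(f_t-\bar f_t+f_0-f_0\varrho_t\big).
\]
Then $\|U\|\le K$ and each $u_t$ is localized. On $\cV$ we have $\bar\varrho_1=\bar\varrho_2=1$, so $\bar u_1=\bar u_2=0$ and $\bar u_3=f_0/\pi_3$. It follows that $\sum_tH^0_{bt}u_t=f_b-\bar f_b+f_0$ for $b=1,2,3$, and $\sum_tH^0_{0t}u_t=f_0$. Therefore $\Sigma\Pi^0Uf=\Sigma f$ on $\cV$.

\emph{Removing the bias.}
By \eqref{eq:pert}, we can fix $h>0$, independently of $\eta$, so that $\mathsf N=(\Pi^h-\Pi^0)U$ has norm at most $1/2$. Let $f_t$ be the localized extension of $E_t\phi-\frac23E_0\phi$, so that $\|f_t\|_\cB\lesssim|\phi|_*$. Define
\[
f^*=\sum_{n\ge0}(-\mathsf N)^nf,\qquad \psi_\phi=\sum_tS_t(Uf^*)_t .
\]
On $\cV$,
\[
\Pi\psi_\phi^\circ=\Sigma\Pi^hUf^*=\Sigma(f^*+\mathsf Nf^*)=\Sigma f=\Pi\phi .
\]
The norm bound follows from \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Put $\mathsf e(M')=2M'+4k+1$ and
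\[
M_0=\mathsf e(2+3\beta),\quad M_1=M_0+2\beta,\quad M=\mathsf e(2M_1+3\beta),\quad \sigma_0=3M+8k+2l+8 .
\]
Throughout, $E_t$, $|\cdot|_*$, and $\psi_\phi$ are computed at $\wt\eta$. Let $P$, $P^\circ$, and $Q$ be the distributions of $O$, $O^\circ$, and $(V,X)$ under $\eta$, and write $Q\phi=\int\phi\,\mathrm dQ$. Let $\lambda$ be the part of $\omega$ conjugate to $Y$. Define $\Xi=\wh P-\wh{\wt P}$, $\gamma_t=\log(g_t/\wt g_t)$, $\gamma(\lambda)=\sum_t\gamma_t(\lambda_t)$, and
\[
R^2=\sum_t\iint(p_t-\wt p_t)^2\,\mathrm dz\,\mathrm dF,\qquad
\Gamma=\max_t\sup_a\br a^{-M_1}|\gamma_t(a)| .
\]
Each $\gamma_t$ is even and $e^{|\gamma_t(a)|}\le L\br a^\beta$, so $\Gamma<\infty$.

\emph{Two identities.}
Suppose $\varphi$ is bounded and $E_t\varphi=0$ on $\cX\times\cV$ for every $t$. Expand $\prod_tp_t=\prod_t\{\wt p_t+(p_t-\wt p_t)\}$. Terms with at most one difference integrate to zero against $\varphi$. The Cauchy--Schwarz inequality and $\int|p_t-\wt p_t|\,\mathrm dz\le2$ bound the rest, giving
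\begin{equation}\label{eq:second}
\wt Q\varphi=0,\qquad |Q\varphi|\lesssim\|\varphi\|_\infty R^2 .
\end{equation}
Next, with $\wt g(\lambda)=\prod_t\wt g_t(\lambda_t)$, independence of the errors gives
\begin{equation}\label{eq:cf}
\wh{P^\circ}-\wh{\wt P^\circ}=\Xi/\wt g-(e^{\gamma}-1)\wh{P^\circ}.
\end{equation}
Writing $A_\psi\Xi=\int(\Xi/\wt g)\,\mathrm d\mu_\psi$, we obtain
\begin{equation}\label{eq:dec}
(P^\circ-\wt P^\circ)\psi=A_\psi\Xi-\int(e^\gamma-1)\wh{P^\circ}\,\mathrm d\mu_\psi .
\end{equation}
The two terms are bounded by $K\|\psi\|_{2+3\beta}\Delta$ and $K\|\psi\|_{M_1+3\beta}\Gamma$, respectively.

\emph{The error distributions.}
Let $\delta\in(0,1]$, to be fixed below; only constants written $K_\delta$ depend on it. For $r<s$ and $a\ge0$, put $\delta_a=\delta/\br a$ and
\begin{gather*}
J_a=\kappa(x_r)\,\delta_a^{-k}\kappa\big((x_s-x_r)/\delta_a\big),\qquad
\chi_a=J_ae^{ia(y_s-y_r)},\\
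\phi_a=\chi_a^\circ-J_a=J_a\big(e^{ia(x_s-x_r)'d_1}-1\big),
\end{gather*}
where $d_1\in\R^k$ is the vector of slopes. In each $E_t\phi_a$, substitute $x_s-x_r=\delta_au$ for a variable of integration. The integrand becomes $e^{ia\delta_au'd_1}-1$ times factors bounded in $C^\sigma$ uniformly in $(a,\delta)$. Since $a\delta_a\le\delta$,
\[
|\phi_a|_*\le K\delta,\qquad\text{and hence}\qquad\|\psi_{\phi_a}\|_M\le K\delta .
\]
Similarly $|Q\phi_a|\le K\delta$, while $QJ_a\ge L^{-2}$. For small $\delta$, therefore, $|P^\circ\chi_a|\ge L^{-2}/2$ for all $a$, and the same holds under $\wt\eta$. By \eqref{eq:four}, $\|\chi_a\|_{M'}+\|J_a\|_{M'}\le K_\delta\br a^{\mathsf e(M')}$.

Let $Z_a=Z_a^{rs}=\chi_a-J_a-\psi_{\phi_a}$. By \eqref{eq:orth}, $E_tZ_a^\circ=0$ for every $t$, so \eqref{eq:second} gives
\begin{equation}\label{eq:Z}
|(P^\circ-\wt P^\circ)Z_a|\le K_\delta\br a^kR^2 .
\end{equation}
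On the support of $\mu_{\chi_a}$ we have $\gamma(\lambda)=\gamma_r(a)+\gamma_s(a)$, and on that of $\mu_{J_a}$ we have $\gamma(\lambda)=0$. Applying \eqref{eq:dec} to $Z_a$ thus yields
\[
\big|e^{\gamma_r(a)+\gamma_s(a)}-1\big|\le K_\delta\br a^{M_0}(\Delta+R^2)+K\delta\Gamma .
\]
Use $|u|\le e^{|u|}|e^u-1|$, and recover each $\gamma_t$ from the three pairwise sums. This gives $\Gamma\le K_\delta(\Delta+R^2)+K\delta\Gamma$. Fix $\delta$ small enough that $K\delta\le1/2$ here and that the operator $\mathsf B$ below is invertible. From now on constants may depend on this $\delta$, and $\Gamma\lesssim\Delta+R^2$.

Apply \eqref{eq:second} to $\phi-\psi_\phi^\circ$ and \eqref{eq:dec} to $\psi_\phi$. For every $\phi\in C^\sigma(\cV\times\cX^3)$,
\begin{equation}\label{eq:apriori}
|(Q-\wt Q)\phi|\lesssim\|\phi\|_{C^\sigma}(\Delta+R^2).
\end{equation}

\emph{The selection densities.}
We show that $R^2=o(\Delta)$. Give $\cE$ the topology of weak convergence for $F$ and the error distributions, and of $C^\sigma$ convergence for the $p_t$. It is compact by the Prokhorov and Arzel\`a--Ascoli theorems, and $\eta\mapsto P_\eta$ is continuous in $\|\cdot\|$. Any sequence of $\wt\eta$ with $\Delta\to0$ thus has a subsequence converging to some $\eta^*$ with $P_{\eta^*}=P$. Theorem~\ref{thm:id}(b), applied conditionally on $C$, gives $p_t^*(\cdot\mid v)=p_t(\cdot\mid v)$ for $F$-almost every $v$.

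Put $e_t=p_t^*-\wt p_t$ and
\[
\phi(v,x)=\sum_t\Big\{e_t(x_t\mid v)-\int e_t(z\mid v)\,\wt p_t(z\mid v)\,\mathrm dz\Big\}.
\]
Then $\wt Q\phi=0$ and $Q\phi=\sum_t\iint e_t(p_t-\wt p_t)\,\mathrm dz\,\mathrm dF=R^2$. Along the subsequence $\|\phi\|_{C^\sigma}\to0$, so \eqref{eq:apriori} gives $R^2\le o(1)(\Delta+R^2)$. As the sequence was arbitrary, $R^2=o(\Delta)$. Consequently $\Gamma=O(\Delta)$, and \eqref{eq:apriori} proves (i).

\emph{Linearization.}
By \eqref{eq:cf}, $|\wh{P^\circ}-\wh{\wt P^\circ}|\le O(\Delta)\br\omega^{M_1+3\beta}$. Also $|e^\gamma-1-\gamma|\le\gamma^2e^{|\gamma|}$. Writing $B_\psi\gamma=\int\gamma(\lambda)\wh{\wt P^\circ}\,\mathrm d\mu_\psi$, we can restate \eqref{eq:dec} as
\begin{equation}\label{eq:lin}
(P^\circ-\wt P^\circ)\psi=A_\psi\Xi-B_\psi\gamma+O(\Delta^2)\,\|\psi\|_{2M_1+3\beta}.
\end{equation}
Let $\mathcal C$ be the Banach space of continuous functions $\Xi$ with $\br\omega^{-2}\Xi(\omega)\to0$ at infinity, under the norm $\sup\br\omega^{-2}|\Xi|$. Let $\mathcal G$ be the Banach space of triples of complex Borel functions on $[0,\infty)$ that vanish at zero, under the supremum norm with weight $\br a^{-M}$. We extend such functions evenly. Define bounded operators $\mathsf A:\mathcal C\to\mathcal G$ and $\mathsf B:\mathcal G\to\mathcal G$ by
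\[
(\mathsf A\Xi)_{rs}(a)=A_{Z_a^{rs}}\Xi,\qquad
(\mathsf B\gamma)_{rs}(a)=B_{Z_a^{rs}}\gamma
=\big(\gamma_r(a)+\gamma_s(a)\big)\wt P^\circ\chi_a-B_{\psi_{\phi_a}}\gamma .
\]
The values vanish at $a=0$ because $Z_0=0$. The first term of $\mathsf B$ is invertible, with inverse bounded independently of $\delta$ and $\wt\eta$. The second has norm at most $K\delta$. Hence $\mathsf B^{-1}$ exists and is uniformly bounded for small $\delta$.

Equations \eqref{eq:Z} and \eqref{eq:lin} give $\mathsf B\gamma=\mathsf A\Xi+o(\Delta)$ in $\mathcal G$. For the target $\phi$, \eqref{eq:second} and \eqref{eq:lin} then give
\[
\theta(\eta)-\theta(\wt\eta)=\mathcal L\,\Xi+o(\Delta),\qquad
\mathcal L=A_{\psi_\phi}-B_{\psi_\phi}\mathsf B^{-1}\mathsf A .
\]
The functional $\mathcal L$ does not depend on $\eta$, and it is bounded on $\mathcal C$ uniformly in $\wt\eta$. Define
\begin{equation}\label{eq:Psi}
\Psi_{\wt\eta}(o)=\operatorname{Re}\mathcal L\big(\omega\mapsto e^{i\omega'o}-\wh{\wt P}(\omega)\big).
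\end{equation}
The argument of $\mathcal L$ is a bounded Lipschitz function of $o$ with values in $\mathcal C$, and its Bochner integral under $P$ is $\Xi$. So $\Psi_{\wt\eta}$ is uniformly bounded and Lipschitz, and $P\Psi_{\wt\eta}=\operatorname{Re}\mathcal L\,\Xi$. It is jointly measurable in $(\wt\eta,o)$, being built from integrals and convergent series.

Finally, take $\eta$ to have the same densities and errors as $\wt\eta$, and a point mass at $v$ in place of $\wt F$. Then $R=0$ and $\gamma=0$. The exact relations \eqref{eq:second} and \eqref{eq:dec} give $\mathsf A\Xi=0$ and $A_{\psi_\phi}\Xi=\phi(v)-\theta(\wt\eta)$. This is the conditional mean identity in (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
A measurable minimizer exists by the compactness and continuity noted above. Since $\E|O|^2<\infty$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), applied to $\sin(\omega'o)$ and $\cos(\omega'o)-1$, give
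\[
\E\sup_{|\omega|\le2^b}|\wh P_n(\omega)-\wh P_\eta(\omega)|\lesssim2^bn^{-1/2},\qquad b=0,1,\dots
\]
Summing with weights $4^{-b}$ gives $\E\|P_n-P_\eta\|\lesssim n^{-1/2}$. Hence $\|P_{\wh\eta}-P_\eta\|\le2\|P_n-P_\eta\|=O_p(n^{-1/2})$. Theorem~\ref{thm:lin}(i) gives the rate for $\theta(\wh\eta)$, and part (ii) gives
\[
\wh\theta-\theta(\eta)=\frac1n\sum_{i>n}\big\{\Psi_{\wh\eta}(O_i)-P_\eta\Psi_{\wh\eta}\big\}+o_p(n^{-1/2}).
\]
Given the first half of the sample, the summands are i.i.d., centered, and uniformly bounded. This gives the rate for $\wh\theta$. It also gives $\wh s^{\,2}-s_n^2\to0$ in probability, where $s_n^2$ is their conditional variance.

The functions $\Psi_{\wt\eta}$ and their squares are uniformly bounded and Lipschitz, and $P_{\wh\eta}\to P_\eta$ weakly in probability. Using the conditional mean identity, and then Theorem~\ref{thm:lin}(i) for $\phi$ and $\phi^2$,
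\[
s_n^2=\Var_{\wh\eta}(\Psi_{\wh\eta})+o_p(1)\ge\Var_{\wh\eta}(\phi(V))+o_p(1)=\Var_\eta(\phi(V))+o_p(1).
\]
The Berry--Esseen inequality, applied conditionally on the first half, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Choose $T+1$ columns of $W(x)$, including column $j$. Let $n(x)\in\R^q$ contain their signed $T\times T$ minors, with zeros in the other positions, so that $W(x)n(x)=0$. Every $T\times T$ minor of $W(x)$ is a nonzero polynomial that alternates under permutations of the periods. Take a nonzero continuous $\varrho\ge0$ with compact support in $\cO$, and put
\[
u(x)=n_j(x)\,n(x)\prod_t\varrho(x_t).
\]
Then $u$ is symmetric in the periods, $W(x)u(x)=0$, and $\int u_j\,\mathrm dx>0$.

Let $\pi_0$ be a positive continuous density on $\cO$. Let $\mathcal S$ be the finite-dimensional space spanned by $\pi_0$ and the products of $\varrho$ with polynomials of degree at most two. Each coordinate of $u$ is a symmetric element of $\mathcal S^{\otimes T}$. The positive functions in $\mathcal S$ contain a neighborhood of $\pi_0$. Their $T$th tensor powers span the symmetric tensors, since a form of degree $T$ that vanishes on an open set is zero. Hence
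\[
u(x)=\frac1J\sum_{b=1}^Ja_b\prod_t\pi_b(x_t)
\]
for some vectors $a_b\in\R^q$ and positive densities $\pi_b\in\mathcal S$.

Let $\varphi$ be the standard normal density on $\R^q$, and let $\chi$ be a smooth density with compact support. Draw a type $b$ uniformly from $\{1,\dots,J\}$. Given $b$, draw the $X_t$ i.i.d.\ from $\pi_b$, and independently draw $D$ from $\varphi-c\,a_b'\nabla\chi$, which is a positive density for small $|c|$. The joint density of $(D,X)$ is
\[
\varphi(d)\,\frac1J\sum_b\prod_t\pi_b(x_t)-c\,u(x)'\nabla\chi(d),
\]
and Assumption~\ref{a:x} holds. The Fourier transform in $d$ of the last term is a multiple of $u(x)'\xi$, which vanishes at $\xi=W(x)'\lambda$. By \eqref{eq:Phi}, the distribution of $(X,Y)$ does not depend on $c$. But $\E[D_j]=c\int u_j\,\mathrm dx$ does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
If $T\ge m+2$, then $X_1$ and $X_T$ are independent given $D$ and the intermediate regressors, and Theorem~\ref{thm:id}(b) applies. If $T\ge q$, then $W(x)$ has rank $q$ for almost every $x$. Theorem~\ref{thm:ties} and \eqref{eq:Phi} identify $\nu_x$ at those $x$, and $F=\int\nu_x\,\mathrm dx$. Otherwise $T\le m+1$ and $T<q$. The Markov restriction is then vacuous, and Theorem~\ref{thm:non} applies.
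\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J., and R. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73.

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79.

Arellano, M., and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. \emph{Econometrics Journal} 19.

Beran, R., and P. W. Millar (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics} 22.

Bester, C. A., and C. Hansen (2009). Identification of marginal effects in a nonparametric correlated random effects model. \emph{Journal of Business and Economic Statistics} 27.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

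Botosaru, I., and J. L. Powell (2026a). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Botosaru, I., and J. L. Powell (2026b). Moments of random coefficients in short panels. arXiv:2608.31085.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.

Chen, Y., H. Jin, and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. Newey, and J. Robins (2022). Locally robust semiparametric estimation. \emph{Econometrica} 90.

Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015). Nonparametric identification in panels using quantiles. \emph{Journal of Econometrics} 188.

Cooprider, J., S. Hoderlein, and A. Meister (2020). A panel data estimator for the distribution and quantiles of marginal effects in nonlinear structural models with an application to the demand for junk food. Working paper.

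Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.

Evdokimov, K., and H. White (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28.

Graham, B., and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.

Hoderlein, S., and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics} 168.

Hu, Y., and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

Hu, Y., and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20.

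Ledoux, M., and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Li, M. (2026). Identification and estimation in a time-varying endogenous random coefficient panel data model. arXiv:2110.00982.

Markoe, A., and E. T. Quinto (1985). An elementary proof of local invertibility for generalized and attenuated Radon transforms. \emph{SIAM Journal on Mathematical Analysis} 16.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14.

Verdier, V. (2020). Average treatment effects for stayers with correlated random coefficient models of panel data. \emph{Journal of Applied Econometrics} 35.

\endgroup
\end{document}
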